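# Near-Optimal Primal-Dual Gradient Method for Entropy Minimization Problems with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of negative Shannon or von Neumann entropy plus a convex function under linear equality and inequality constraints. The cost of a method is the number of evaluations of the dual function and its gradient. After $k$ evaluations the Fast Gradient Method guarantees error $O(1/k^2)$. We construct a primal-dual method with error $\tilde O(1/k^3)$ in both the objective and the infeasibility. The infeasibility may be measured in the Euclidean or the maximum norm, and the bound does not depend on the number of primal variables. Matching lower bounds determine the deterministic large-scale complexity, up to logarithmic factors, for every accuracy and every regularization parameter. As a consequence, semidefinite games can be solved with $\tilde O(\varepsilon^{-2/3})$ matrix exponentials instead of $\tilde O(\varepsilon^{-1})$.

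## Introduction

The subject of this paper is the problem

$$
(P_1)\qquad \min_{x\in Q}\ \big\{f(x)=\gamma\operatorname{tr}(x\ln x)+f_0(x)\ :\ A_1x=b_1,\ A_2x\le b_2\big\}.
$$

Here $Q$ is a closed convex set of positive semidefinite Hermitian $n\times n$ matrices of unit trace, $f_0$ is convex and continuous on $Q$, and $\gamma>0$. Probability vectors are treated as diagonal matrices.

This class contains entropy-linear programming (ELP) [2], regularized optimal transport and partial transport [3, 4], maximum-entropy models [5], and smoothed matrix and semidefinite games [6, 7]. For special constraints it can be solved by balancing methods, whose guarantees for small $\gamma$ are of order $1/k$ [8].

For general constraints the standard approach is to minimize the dual function by a first-order method. Each evaluation of that function is essentially the computation of a partition function and its moments, which is the dominant cost when $n$ is large. Let $\rho$ bound the norm of the constraint operator, let $R$ bound a dual solution, and put $L=\rho^2/\gamma$. Chernov, Dvurechensky and Gasnikov [1] proved that $k$ steps of the Fast Gradient Method (FGM) give a primal point with objective error $O(LR^2/k^2)$ and infeasibility $O(LR/k^2)$. Their proof uses only strong convexity of $f$, and for general strongly convex objectives the exponent is optimal [9]. We ask whether it is optimal for entropy, their main example.

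Faster rates are known for related problems, but they do not answer this question, for two reasons.

First, the results for gradient oracles need other assumptions or give weaker rates. Liu et al. [10] use $\tilde O(\varepsilon^{-1/3})$ gradients for unconstrained quadratics of bounded trace. For non-quadratic functions with a Lipschitz Hessian their bound is $\tilde O(\varepsilon^{-3/7})$. The cubic rates on the $\ell_1$ ball in [11, 12] involve the Euclidean smoothness constant, which can exceed $L$ by a factor equal to the number of constraints.

Second, the results that exploit entropy use stronger oracles. Ball acceleration [13] solves Newton systems. Karmarkar, O'Carroll and Sidford [14] solve matrix games with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products, matching the lower bound of [15]. Their method multiplies the matrix by general vectors and solves auxiliary problems in dimension $n$.

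Our contribution is to determine the complexity of $(P_1)$ for the oracle used by the FGM. When the number of constraints is large, it equals

$$
\min\{N_1,N_2\},\qquad N_1=\left(\frac{LR^2}{\min\{\gamma,\varepsilon\}}\right)^{1/3},\qquad N_2=\left(\frac{\rho R}{\varepsilon}\right)^2, \tag{1}
$$

up to logarithmic factors (Theorems 1 and 2). In particular, for $\varepsilon\le\gamma$ the square root in the bound of [1] becomes a cube root. Equivalently, with $k_0=(\rho R/\gamma)^{2/3}$ and logarithms ignored, the best possible error after $k$ evaluations is

$$
\frac{\rho R}{\sqrt k}\quad\text{for }k\lesssim k_0,\qquad\qquad \frac{LR^2}{k^3}\quad\text{for }k\gtrsim k_0 .
$$

Thus the optimal error falls from $\gamma k_0$ to $\gamma$ near $k=k_0$, and the FGM bound is sharp only at this threshold. Corollary 1 recovers the two main theorems of [14] with a weaker oracle and extends them to semidefinite games.

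Several ingredients come from earlier work. The outer scheme is an accelerated level method [16] with stable centers of nested sets, as in [11, 17]. Our Gaussian estimate follows the analysis of the Steiner point in [18]. The metric uses the matrix square root of AdaGrad [19] and solves a form of online matrix factorization [20]. Learning curvature from failed steps and controlling its drift through several earlier points are ideas present in [14]. The dyadic summation is that of the Rademacher–Menshov theorem. The main new steps are a nuclear-norm bound for gradient differences of entropic duals (Lemma 2) and a center that remains stable in a metric revealed only after each move (Lemma 4).

## 1 Preliminaries

### 1.1 Notation

Stack the $m$ constraints into $A$ and $b$, so that $(Ax)_i=\operatorname{tr}(a_ix)$ with Hermitian $a_i$. Fix a partition of the rows into groups $I_1,\dots,I_J$, and write $\lambda^{(g)}$ for the block of $\lambda\in\mathbb R^m$ in group $g$. Put

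$$
\|\lambda\|=\sum_g\|\lambda^{(g)}\|_2,\qquad \|w\|_*=\max_g\|w^{(g)}\|_2,\qquad \Omega=\log_2(6J).
$$

Let $\rho>0$ satisfy $\sum_{i\in I_g}a_i^2\preceq\rho^2I$ for all $g$. In the diagonal case this says that every column of $A$ has $\|\cdot\|_*$-norm at most $\rho$. The choice $J=1$ gives the Euclidean norm, $J=2$ gives the setting of [1], and $J=m$ gives the maximum norm.

The infeasibility $\operatorname{res}(x)$ is the $\|\cdot\|_*$-norm of $Ax-b$ after taking positive parts in the inequality rows.

We write $\|\cdot\|_F$ and $\|\cdot\|_{\rm nuc}$ for the Frobenius and nuclear norms, and $Y\circ V=(YV+VY)/2$. For an $m\times m$ matrix $H\succeq0$, put

$$
\|h\|_H=\langle h,Hh\rangle^{1/2},\qquad t_g(H)=\sum_{i\in I_g}H_{ii}.
$$

We call $H$ *admissible* if $t_g(H)\le1/4$ for all $g$. A *weight matrix* $D$ is a diagonal matrix equal to a constant $D_g>0$ on each group, and $|D|=\sum_gD_g$. All constants in $O(\cdot)$ are absolute.

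### 1.2 Dual Problem

Let $\Lambda$ be the cone of multipliers that are nonnegative in the inequality rows, and let $\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle$. The dual problem is

$$
(P_2)\qquad\min_{\lambda\in\Lambda}\ \Big\{\varphi(\lambda)=-\min_{x\in Q}\mathcal L(x,\lambda)\Big\}.
$$

Since $Q$ is compact, $Opt[P_1]=-Opt[P_2]$. The inner minimizer $x(\lambda)$ is unique, and $\nabla\varphi(\lambda)=b-Ax(\lambda)$. Define

$$
\ell_\lambda(\mu)=\varphi(\lambda)+\langle\nabla\varphi(\lambda),\mu-\lambda\rangle=-\mathcal L(x(\lambda),\mu),
$$

$$
B(\mu,\lambda)=\varphi(\mu)-\ell_\lambda(\mu),\qquad y(\lambda)=x(\lambda)^{1/2}.
$$

Then $\|y(\lambda)\|_F=1$ and

$$
\nabla\varphi(\mu)-\nabla\varphi(\lambda)=A\big((y(\lambda)+y(\mu))\circ(y(\lambda)-y(\mu))\big). \tag{2}
$$

**Lemma 1.** *For all $\lambda,\mu$,*

$$
B(\mu,\lambda)\ge\gamma\|y(\mu)-y(\lambda)\|_F^2. \tag{3}
$$

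*For Hermitian $Y,V,V_1,\dots,V_k$ and any weight matrix $D$, we have $\|A(Y\circ V)\|_*\le\rho\|Y\|_F\|V\|_F$ and*

$$
\big\|D^{1/2}[A(Y\circ V_1),\dots,A(Y\circ V_k)]\big\|_{\rm nuc}\le\rho|D|^{1/2}\|Y\|_F\Big(\sum_i\|V_i\|_F^2\Big)^{1/2}. \tag{4}
$$

*In particular, $\|Ax\|_*\le\rho$ on $Q$.*

*Proof.* The relative entropy $S(x'\|x)=\operatorname{tr}x'(\ln x'-\ln x)$ is at least $\|\sqrt{x'}-\sqrt x\|_F^2$ [21]. To see this, sum the scalar inequality $p\ln(p/q)-p+q\ge(\sqrt p-\sqrt q)^2$ over pairs of eigenvalues, weighted by the squared overlaps of the eigenvectors.

Let $x=x(\mu)$, $x'=x(\lambda)$ and $x_s=(1-s)x+sx'$. By convexity of $f_0$,

$$
\mathcal L(x,\mu)\le\mathcal L(x_s,\mu)\le(1-s)\mathcal L(x,\mu)+s\mathcal L(x',\mu)-\gamma\big[(1-s)S(x\|x_s)+sS(x'\|x_s)\big].
$$

Hence $B(\mu,\lambda)=\mathcal L(x',\mu)-\mathcal L(x,\mu)\ge\gamma\|\sqrt{x'}-\sqrt{x_s}\|_F^2$. Letting $s\to0$ gives (3).

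Next, $(A(Y\circ V))_i=\operatorname{tr}((a_i\circ Y)V)$, and

$$
\sum_{i\in I_g}\|a_i\circ Y\|_F^2\le\sum_{i\in I_g}\operatorname{tr}(Ya_i^2Y)\le\rho^2\|Y\|_F^2.
$$

This gives the bound in $\|\cdot\|_*$. It also shows that the map $V\mapsto D^{1/2}A(Y\circ V)$ has Frobenius norm at most $\rho|D|^{1/2}\|Y\|_F$. The nuclear norm of a product is at most the product of the Frobenius norms, which gives (4). ∎

### 1.3 Main Assumptions

1. One *oracle call* at $\lambda$ returns $\varphi(\lambda)$ and $\nabla\varphi(\lambda)$. The primal answer may be given as a convex combination of the points $x(\lambda)$ at which calls were made.
2. Problem $(P_2)$ has a solution $\lambda^*$ with $\|\lambda^*\|\le R$. The numbers $R,\rho,\gamma$ are known.

### 1.4 Examples of Problem $(P_1)$

**Entropy-linear programming.** Here $Q$ is the simplex and $f(x)=\sum_jx_j\ln(x_j/\xi_j)$ for a positive prior $\xi$. Regularized transport and partial transport have this form after normalization.

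**Classical and quantum Gibbs models.** Let the $a_i$ be observables of operator norm at most one, and take $J=m$, $\gamma=\rho=1$, $f_0=0$. If $Q$ is the set of all density matrices, then

$$
\varphi(\lambda)=\langle\lambda,b\rangle+\ln\operatorname{tr}\exp\Big(-\sum_i\lambda_ia_i\Big).
$$

The number $R$ bounds the $\ell_1$ norm of the model parameters, and $n$ is typically exponential in the size of the system.

**Semidefinite games.** Adding a small entropy term to $\min_x\max_i(\operatorname{tr}(a_ix)-b_i)$ leads to a dual function of the same form, minimized over the simplex [7]. An oracle call requires one matrix exponential.

## 2 Algorithm and Theoretical Analysis

We describe the method for any nonempty closed convex set $U\subseteq\{\|\lambda\|\le2R\}$. For $(P_1)$ we take $U=\{\lambda\in\Lambda:\|\lambda\|\le2R\}$. Replacing $(A,b,\rho,U)$ by $(2RA,2Rb,2R\rho,U/(2R))$, we assume in the algorithm and the proofs of this section that $2R=1$. Two subroutines are needed, and neither calls the oracle.

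**The center.** Let $Z$ be the set of pairs $z=(\zeta,\omega)$, where $\omega$ is a probability vector in $\mathbb R^J$ and $\|\zeta^{(g)}\|_2\le\omega_g$ for all $g$. With the convention $0/0=0$, the function

$$
\psi(z)=\sum_g\Big(\omega_g\ln(J\omega_g)+\frac{\|\zeta^{(g)}\|_2^2}{2\omega_g}\Big)
$$

is continuous and strictly convex on $Z$, and $0\le\psi\le\ln J+1/2$. For a nonempty closed convex set $C\subseteq U$ and $H\succeq0$, put

$$
\Phi_{C,H}(w)=\max_{z\in Z,\ \zeta\in C}\Big\{\langle w,\zeta\rangle-4\sum_gt_g(H)\,\omega_g-\psi(z)\Big\}. \tag{5}
$$

If $(\zeta(w),\omega(w))$ is the maximizer, define

$$
\operatorname{cen}(C,H)=\mathbb E\,\zeta(w)\in C,\qquad w\sim\mathcal N(0,H).
$$

**The metric.** This subroutine has a parameter $\Gamma>0$ and a state $(D,G,H)$, initially $D_g=1/J$ and $G=H=0$. Put

$$
F(D,G)=(D^{1/2}GD^{1/2})^{1/2},\qquad X(D,G)=D^{-1/2}F(D,G)D^{-1/2}.
$$

To *update the metric with a vector $u$*, move $G$ continuously along the segment to $G+uu^T$. While $D$ stays constant, add the increments of $X(D,G)/(4\Omega\Gamma)$ to $H$. Whenever some $t_g(H)$ reaches a new positive multiple of $1/(4\Omega)$, double $D_g$, leave $H$ unchanged, and continue.

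Finally, for an integer $j\ge1$, let $\pi(j)$ be $j$ minus the largest power of two dividing $j$.

> **Algorithm 1.** *Input:* $U,\gamma,\rho$ and the accuracy $\varepsilon$.
>
> Call the oracle at some $\lambda_0\in U$ and at a minimizer $\eta$ of $\ell_{\lambda_0}$ on $U$. At any time, $\mathcal B$ is the set of points called so far, and $\underline\varphi=\min_{\mu\in U}\max_{\lambda\in\mathcal B}\ell_\lambda(\mu)$.
>
> While $\varphi(\eta)-\underline\varphi>\varepsilon$, run the following *phase*.
>
> 1. Fix $\Delta=\varphi(\eta)-\underline\varphi$. Let $K\ge2$ be the least integer such that
> $$K^3\ge1500\,\Omega^3\Theta^2\ln(2K),\qquad \Theta=\rho\min\Big\{\frac3{\sqrt{\gamma\Delta}}+\frac{12\ln(2K)}\gamma,\ \frac{8K}\Delta\Big\}. \tag{6}$$
> Set $\delta=\Delta/(4K)$, $l=\varphi(\eta)-3\Delta/4$, $\eta_0=\eta$, $j=0$, $C=U$. Restart the metric with $\Gamma=K\Theta$.
> 2. Set $\zeta=\operatorname{cen}(C,H)$ and $\lambda=\eta_j+(\zeta-\eta_j)/K$. Replace $C$ by $C\cap\{\ell_\lambda\le l\}$. If $C$ is empty, go to 6.
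> 3. Set $\zeta'=\operatorname{cen}(C,H)$ and $\mu=\eta_j+(\zeta'-\eta_j)/K$.
> 4. If $\varphi(\mu)>\varphi(\eta_j)-\delta$, make a *null step*: update the metric with
> $$u=\frac{\nabla\varphi(\mu)-\nabla\varphi(\lambda)}{\beta},\qquad\beta=\langle\nabla\varphi(\mu)-\nabla\varphi(\lambda),\mu-\lambda\rangle.$$
> Otherwise make a *descent step*: increase $j$ by one, and replace $\mu$ by $(\mu+\eta_{\pi(j)})/2$ as long as this lowers $\varphi(\mu)$ by at least $\delta$. Then set $\eta_j=\mu$.
> 5. If $\varphi(\eta_j)>\varphi(\eta_0)-\Delta/4$, go to 2.
> 6. Set $\eta=\eta_j$ and end the phase.
>
> *Output:* $\eta$ and $\hat x=\sum_{\lambda\in\mathcal B}\alpha_\lambda x(\lambda)$, where the probability vector $\alpha$ maximizes $\min_{\mu\in U}\sum_\lambda\alpha_\lambda\ell_\lambda(\mu)$.

**Theorem 1.** *Let $N_1,N_2$ be given by (1). Algorithm 1 stops after*

$$
O\Big(1+\min\big\{\Omega N_1\ln^2(\Omega+N_1),\ \Omega^3N_2\ln(\Omega+N_2)\big\}\Big)
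$$

*oracle calls, and its output satisfies*

$$
\varphi(\eta)+\max_{\lambda\in U}\mathcal L(\hat x,\lambda)\le\varepsilon. \tag{7}
$$

*If $(P_2)$ has a solution of norm at most $R$ and $U=\{\lambda\in\Lambda:\|\lambda\|\le2R\}$, then also*

$$
|f(\hat x)-Opt[P_1]|\le\varepsilon,\qquad\operatorname{res}(\hat x)\le\varepsilon/R.
$$

The main task is to count null steps. Lemma 2 shows that their vectors $u$ form a matrix of small nuclear norm. Lemma 3 deduces that null steps force the center to move far in the learned metric. Lemma 4 bounds the total movement in that metric.

**Lemma 2.** *In every null step $\beta>\delta$ and $\langle u,\zeta'-\zeta\rangle=K$. If $u_1,\dots,u_k$ come from the first $k\le K$ null steps of a phase, then for every weight matrix $D$,*

$$
\|D^{1/2}[u_1,\dots,u_k]\|_{\rm nuc}\le\Gamma|D|^{1/2}. \tag{8}
$$

*Proof.* During a phase, $\varphi(\eta_j)-l\ge\Delta/2$ and $\ell_\lambda(\zeta')\le l$. Therefore

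$$
\begin{aligned}
\varphi(\mu)&=B(\mu,\lambda)+\big(1-\tfrac1K\big)\ell_\lambda(\eta_j)+\tfrac1K\ell_\lambda(\zeta')\\
&\le\varphi(\eta_j)-2\delta+B(\mu,\lambda)-\tfrac12B(\eta_j,\lambda).
\end{aligned}
$$

In a null step this gives

$$
\beta=B(\mu,\lambda)+B(\lambda,\mu)>\delta+\tfrac12B(\eta_j,\lambda). \tag{9}
$$

The identity $\langle u,\zeta'-\zeta\rangle=K$ follows from $\mu-\lambda=(\zeta'-\zeta)/K$.

Each column satisfies $\|D^{1/2}u\|_2\le|D|^{1/2}\|u\|_*\le2\rho|D|^{1/2}/\delta$. Summing over the columns proves (8) for the second entry of the minimum in (6).

For the first entry, use (2) to write $u=A((2y(\eta_j)+W)\circ V)$, where

$$
V=\frac{y(\lambda)-y(\mu)}\beta,\qquad W=2\big(y(\lambda)-y(\eta_j)\big)+\big(y(\mu)-y(\lambda)\big).
$$

By (3) and (9), $\|y(\lambda)-y(\mu)\|_F^2\le\beta/(2\gamma)$ and $\|y(\lambda)-y(\eta_j)\|_F^2\le2\beta/\gamma$. Thus $\|W\|_F\le5\sqrt{\beta/(2\gamma)}$, and

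$$
\|V\|_F\le\frac1{\sqrt{2\gamma\beta}}\le\frac1{\sqrt{2\gamma\delta}},\qquad\|W\|_F\|V\|_F\le\frac5{2\gamma}. \tag{10}
$$

It remains to control the drift of $y(\eta_j)$. Put $T_i=y(\eta_i)-y(\eta_{\pi(i)})$ and $\bar\eta=(\eta_i+\eta_{\pi(i)})/2$. The last midpoint test failed, so $\varphi(\bar\eta)>\varphi(\eta_i)-\delta$. Also $\varphi(\eta_{\pi(i)})-\varphi(\eta_i)\ge\delta$. By (3),

$$
\begin{aligned}
\tfrac\gamma2\|T_i\|_F^2&\le B(\eta_i,\bar\eta)+B(\eta_{\pi(i)},\bar\eta)\\
&=\varphi(\eta_i)+\varphi(\eta_{\pi(i)})-2\varphi(\bar\eta)\le3\big(\varphi(\eta_{\pi(i)})-\varphi(\eta_i)\big).
\end{aligned} \tag{11}
$$

Call $i-\pi(i)$ the *scale* of $i$. We have $y(\eta_j)=y(\eta_0)+\sum_iT_i$, where $i$ runs over the positive members of the chain $j,\pi(j),\pi(\pi(j)),\dots$. A chain contains at most one index of each scale. Since $j<K$ in a null step, at most $\log_2(2K)$ scales occur.

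Let $k_i$ be the number of our $k$ null steps whose chain contains $i$. Within one scale, $\sum_ik_i\le K$ and the intervals $(\pi(i),i]$ are disjoint. Hence (11) gives $\sum_i\|T_i\|_F^2\le6\Delta/\gamma$ within that scale, and so

$$
\sum_i\|T_i\|_F\sqrt{k_i}\le\sqrt{6\Delta K/\gamma}.
$$

Split $[u_1,\dots,u_k]$ into a sum of matrices: one for $2y(\eta_0)$, one for each $2T_i$, and one for each $W$. Applying (4) and (10) to every term gives

$$
\begin{aligned}
\frac{\|D^{1/2}[u_1,\dots,u_k]\|_{\rm nuc}}{\rho|D|^{1/2}}
&\le\frac{2}{\sqrt{2\gamma\delta}}\Big(\sqrt K+\log_2(2K)\sqrt{6\Delta K/\gamma}\Big)+\frac{5K}{2\gamma}\\
&\le K\Big(\frac3{\sqrt{\gamma\Delta}}+\frac{12\ln(2K)}\gamma\Big).\qquad∎
\end{aligned}
$$

**Lemma 3.** *Let $u_1,\dots,u_k$ satisfy (8) for every weight matrix, and let $H_i$ be the metric after the update with $u_i$. Then only finitely many doublings occur, and the matrices $0\preceq H_1\preceq\dots\preceq H_k$ are admissible. Moreover, there are $p_i\ge0$ such that*

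$$
\sum_ip_i\le14\,\Omega\Gamma^2,\qquad\langle u_i,h\rangle^2\le p_i\|h\|_{H_i}^2\quad\text{for all }h.
$$

*Proof.* The matrix $X=X(D,G)$ satisfies $XDX=G$. By operator monotonicity of the square root, every $X'\succeq0$ with $X'DX'\preceq G$ satisfies $X'\preceq X$. It follows that $X(D,G)$ increases with $G$ and decreases with $D$. Thus $H$ increases, and at all times

$$
X(D,G)\preceq4\Omega\Gamma H. \tag{12}
$$

Let $P$ be the sum of the increments of $\operatorname{tr}F(D,G)$ over the intervals so far on which $D$ was constant. Since $\operatorname{tr}F(D,G)=\|D^{1/2}G^{1/2}\|_{\rm nuc}$ increases with both arguments, (8) gives $P\le\Gamma|D|^{1/2}$.

On the other hand, $\operatorname{tr}F=\sum_gD_gt_g(X)$. Before a weight $D_g$ is doubled, $t_g(H)$ grows by $1/(4\Omega)$ at that weight, which contributes $\Gamma D_g$ to $P$. Hence $P\ge\Gamma(|D|-1)$.

Together these bounds give $|D|\le3$ and $P\le\sqrt3\,\Gamma$. Each weight is therefore doubled at most $\log_2(3J)=\Omega-1$ times, so $t_g(H)\le1/4$.

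Now consider an interval with constant $D$ on which $G$ grows by $\theta u_iu_i^T$, where $\theta>0$. Let $F_1,F_2$ be the values of $F$ at its ends, and put $v=D^{1/2}u_i$. Then $F_2^2-F_1^2=\theta vv^T$, so the range of $F_2$ contains $v$ and the range of $F_1$. With $F_2^+$ denoting the pseudoinverse,

$$
\theta\langle v,F_2^+v\rangle=\operatorname{tr}F_2-\operatorname{tr}(F_1F_2^+F_1)\le2(\operatorname{tr}F_2-\operatorname{tr}F_1),
$$

because $\operatorname{tr}((F_2-F_1)F_2^+(F_2-F_1))\ge0$. The Cauchy–Schwarz inequality and (12) yield

$$
\theta\langle u_i,h\rangle^2\le8\Omega\Gamma\,(\operatorname{tr}F_2-\operatorname{tr}F_1)\,\|h\|_{H_i}^2.
$$

The numbers $\theta$ within one update sum to one. We may therefore take $p_i$ to be $8\Omega\Gamma$ times the growth of $P$ during update $i$. ∎

**Lemma 4.** *Let $N\ge4$, let $U\supseteq C_0\supseteq\dots\supseteq C_N\ne\emptyset$ be closed convex sets, and let $0=H_0\preceq\dots\preceq H_N$ be admissible. Then*

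$$
\sum_{k=1}^N\big\|\operatorname{cen}(C_k,H_{k-1})-\operatorname{cen}(C_{k-1},H_{k-1})\big\|_{H_k}\le9\,\Omega\sqrt{\ln N}.
$$

*Proof.* We use the potential $\bar\Phi(C,H)=\mathbb E\,\Phi_{C,H}(w)$, where $w\sim\mathcal N(0,H)$.

*Two inequalities for (5).* Write $\zeta^{(g)}=\omega_g\nu_g$ with $\|\nu_g\|_2\le1$. The Bregman divergence of $\psi$ is

$$
\Psi(z',z)=\sum_g\omega_g'\Big(\ln\frac{\omega_g'}{\omega_g}+\frac12\|\nu_g'-\nu_g\|_2^2\Big).
$$

Let $z$ be the maximizer in (5). If $\omega_g=0$, then this coordinate vanishes on the whole feasible set, because $\omega\ln\omega$ has slope $-\infty$ at zero. We omit such groups. By first-order optimality, the objective of (5) at any feasible $z'$ is at most

$$
\Phi_{C,H}(w)-\Psi(z',z). \tag{13}
$$

Also, for all $v\in\mathbb R^m$ and $c\in\mathbb R^J$,

$$
\langle v,\zeta'\rangle-\langle c,\omega'\rangle-\Psi(z',z)\le\sum_g\omega_g\exp\Big(\langle v^{(g)},\nu_g\rangle+\tfrac12\|v^{(g)}\|_2^2-c_g\Big)-1. \tag{14}
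$$

This follows by maximizing over each $\nu_g'$ and using $\omega's-\omega'\ln(\omega'/\omega)\le\omega e^s-\omega'$.

*Increasing the metric lowers the potential.* Let $H'=H+M$ be admissible, where $M\succeq0$, and put $d_g=t_g(M)\le1/4$. Let $v\sim\mathcal N(0,M)$ be independent of $w$. Conditionally on $w$,

$$
\mathbb E\,e^{2\langle v^{(g)},\nu_g\rangle}\le e^{2d_g},\qquad\mathbb E\,e^{\|v^{(g)}\|_2^2}\le e^{2d_g}.
$$

The second bound uses $(1-2s)^{-1/2}\le e^{2s}$ on $[0,1/4]$ for each eigenvalue of the covariance of $v^{(g)}$. Apply (13) and (14) with $c=4d$, and then the Cauchy–Schwarz inequality:

$$
\mathbb E_v\,\Phi_{C,H'}(w+v)-\Phi_{C,H}(w)\le\sum_g\omega_g(w)e^{-2d_g}-1\le-\langle\omega(w),d\rangle.
$$

Consequently,

$$
\bar\Phi(C,H)-\bar\Phi(C,H')\ge\mathbb E\langle\omega(w),d\rangle\ge0. \tag{15}
$$

*One step.* Let $C'\subseteq C$ be nonempty, closed and convex, and put

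$$
h=\operatorname{cen}(C',H)-\operatorname{cen}(C,H),\qquad\kappa=\bar\Phi(C,H)-\bar\Phi(C',H'),\qquad\sigma=\Phi_{C,H}-\Phi_{C',H}.
$$

Let $z(w)$ and $z'(w)$ be the maximizers for $(C,H)$ and $(C',H)$. By (13), $\sigma\ge\Psi(z',z)\ge0$. The potential decreases both when the set shrinks and when the metric grows. Making these two changes in either order gives

$$
\mathbb E\,\sigma(w)\le\kappa,\qquad\mathbb E\langle\omega(w),d\rangle\le\kappa. \tag{16}
$$

We first bound $\|h\|_M$, assuming it is nonzero. The vector $v=Mh/\|h\|_M$ satisfies $vv^T\preceq M$, so $\|v^{(g)}\|_2^2\le d_g\le1/4$. Use (14) with $c=0$ and the inequality $e^s\le1+s+s^2$ for $|s|\le1$. This gives

$$
\langle v,\zeta'(w)-\zeta(w)\rangle\le\sigma(w)+3\langle\omega(w),d\rangle.
$$

Taking expectations yields $\|h\|_M\le4\kappa$.

To bound $\|h\|_H$, write $w=H^{1/2}\xi$ with $\xi$ standard Gaussian. The function $\tilde\sigma(\xi)=\sigma(H^{1/2}\xi)$ has gradient $H^{1/2}(\zeta(w)-\zeta'(w))$. Admissibility implies $\|\zeta\|_H\le\|\zeta\|/2$, so $\tilde\sigma$ is 1-Lipschitz. The Gaussian Poincaré inequality gives $(\mathbb E\,\tilde\sigma^2)^{1/2}\le\kappa+1$.

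Gaussian integration by parts gives $H^{1/2}h=-\mathbb E[\xi\tilde\sigma]$. Hence $\|h\|_H=\mathbb E[\xi_1\tilde\sigma]$, where $\xi_1$ is the component of $\xi$ along a suitable unit vector. Since $\tilde\sigma\ge0$, for every $s\ge0$,

$$
\|h\|_H\le s\kappa+(\kappa+1)\big(\mathbb E[\xi_1^2\mathbf 1_{\xi_1>s}]\big)^{1/2}\le(s+2)\kappa+2e^{-s^2/8}.
$$

Adding the two bounds gives $\|h\|_{H'}\le(s+6)\kappa+2e^{-s^2/8}$.

*Summation.* We have $\bar\Phi(C_0,0)\le0$. Substituting any fixed feasible point in (5) shows that $\bar\Phi(C_N,H_N)\ge-\ln J-3/2\ge-\Omega$. So the numbers $\kappa$ sum to at most $\Omega$. With $s=\sqrt{8\ln N}$, the total movement is at most $(s+6)\Omega+2\le9\Omega\sqrt{\ln N}$. ∎

*Proof of Theorem 1.* Each descent step lowers $\varphi$ by at least $\delta$, so a phase has at most $K$ descent steps. Suppose that it reaches a $K$-th null step. This happens within $2K$ passes through steps 2–5.

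Let $h_i=\zeta'-\zeta$ in null step $i$, and let $H_i$ be the metric just after that step. Lemmas 2 and 3 give $K^2\le p_i\|h_i\|_{H_i}^2$. Apply Lemma 4 to all the passes, padded by trivial steps to length $2K$. It gives $\sum_i\|h_i\|_{H_i}\le9\Omega\sqrt{\ln(2K)}$. By Hölder's inequality,

$$
K^5\le\Big(\sum_ip_i^{1/3}\|h_i\|_{H_i}^{2/3}\Big)^3\le\Big(\sum_ip_i\Big)\Big(\sum_i\|h_i\|_{H_i}\Big)^2\le1134\,\Omega^3K^2\Theta^2\ln(2K).
$$

This contradicts (6). Hence a phase has at most $2K$ passes.

The value of $\varphi$ can fall by at most $\Delta=4K\delta$ in a phase. Thus there are at most $4K$ midpoint tests, counting the one failed test in each descent step. A phase therefore makes at most $8K$ calls.

At the end of a phase, either $\varphi(\eta)$ has fallen by $\Delta/4$, or $C$ is empty and $\underline\varphi\ge l$. In both cases the gap is at most $3\Delta/4$.

The initial gap is at most $\beta_0=\langle\nabla\varphi(\eta)-\nabla\varphi(\lambda_0),\eta-\lambda_0\rangle$. By (2) and Lemma 1,

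$$
\beta_0\le4\rho\min\Big\{1,\sqrt{\beta_0/(2\gamma)}\Big\},\qquad\text{so}\qquad\beta_0\le\min\{4\rho,8L\}.
$$

The number of phases is therefore $O(\ln(2+\min\{N_1,N_2\}))$.

Since $\Delta>\varepsilon$, the first entry in (6) gives $\Theta^2=O(N_1^3\ln^2(2K))$. Hence $K=O(1+\Omega N_1\ln(\Omega+N_1))$. The second entry gives $K=O(1+\Omega^3(\rho/\Delta)^2\ln(\Omega+N_2))$. Summing over the geometrically decreasing values of $\Delta$ proves the bound on the number of calls.

By the minimax theorem and convexity of $f$,

$$
\underline\varphi=\min_{\mu\in U}\sum_\lambda\alpha_\lambda\ell_\lambda(\mu)\le-\max_{\mu\in U}\mathcal L(\hat x,\mu),
$$

which proves (7).

The last assertion follows by the argument of [1]. For the stated $U$, the maximum in (7) equals $f(\hat x)+2R\operatorname{res}(\hat x)$, and $\varphi(\eta)\ge-Opt[P_1]$. Also $Opt[P_1]\le\mathcal L(\hat x,\lambda^*)\le f(\hat x)+R\operatorname{res}(\hat x)$. Thus

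$$
-R\operatorname{res}(\hat x)\le f(\hat x)-Opt[P_1]\le\varepsilon-2R\operatorname{res}(\hat x),
$$

and both claimed inequalities follow. ∎

**Corollary 1.** *Let $Q$ be the set of all $n\times n$ density matrices, $n\ge3$. Let $\rho\le1$ and $0<\varepsilon\le1$, and let $U$ be a nonempty closed convex subset of $\{\|\lambda\|\le1\}$. Then*

$$
O\left(\Omega\Big(\frac{\ln n}\varepsilon\Big)^{2/3}\ln^2\Big(\Omega+\frac{\ln n}\varepsilon\Big)\right)
$$

*oracle calls, each requiring one matrix exponential, suffice to find $\hat x\in Q$ and $\eta\in U$ with*

$$
\max_{\lambda\in U}\langle\lambda,A\hat x-b\rangle-\min_{x\in Q}\langle\eta,Ax-b\rangle\le\varepsilon.
$$

*Proof.* Take $f_0=0$ and $\gamma=\varepsilon/(2\ln n)$, so that $-\varepsilon/2\le f\le0$ on $Q$. Apply (7) with accuracy $\varepsilon/2$. ∎

When $J=m$ and $U$ is the simplex, this improves the $\tilde O(1/\varepsilon)$ matrix exponentials of [7]. For diagonal $a_i$, a call consists of one product with $A^T$ and one with $A$. The choices $J=m$ and $J=1$ then give the bounds of [14] for $\ell_1$-$\ell_1$ and $\ell_2$-$\ell_1$ games.

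## 3 Lower Complexity Bounds

To compare Algorithm 1 with other methods, we consider any deterministic method that knows $f,Q,\rho,R$ and learns about $A,b$ through oracle calls. It may call the oracle anywhere, it also receives $x(\lambda)$, and it may output any $\hat x\in Q$. The proof uses the resisting-oracle technique of [22].

**Theorem 2.** *Let $\gamma,\rho,R>0$ and $K\ge1$. Suppose that $m\ge6K$ and that the groups have equal size. For every such method making at most $K$ calls, the following hold.*

*(a) There is an ELP problem with uniform prior, equality constraints and these parameters on which*

$$
|f(\hat x)-Opt[P_1]|\ge\min\Big\{\frac\gamma{32},\ \frac{LR^2}{2048K^3}\Big\}.
$$

*(b) If $12K^{3/2}\ln(4K)\le\rho R/\gamma$, there is a diagonal instance of $(P_1)$ with these parameters on which*

$$
|f(\hat x)-Opt[P_1]|\ge\frac{\rho R}{96\sqrt K}.
$$

*Proof.* In each case we choose $f$, $Q$ and affine functions $q_1,\dots,q_{2K}$ with two properties:

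- Each variable occurs in at most two of the $q_i$, with coefficient $\pm1$.
- If $\mu_i=0$ for all $i\ge k$, then the minimizer of $f+\sum_i\mu_iq_i$ on $Q$ satisfies $q_i=0$ for all $i>k$.

Let $r_1,\dots,r_{2K}\in\mathbb R^m$ be orthonormal with $\|r_i\|_\infty\le\sqrt{2/m}$, and put $c=\rho\sqrt{J/8}$. For $M\in\{K,2K\}$, instance $M$ has the equality constraints

$$
Ax-b=c\sum_{i\le M}q_i(x)\,r_i=0.
$$

Since $\|r_i\|_*\le\sqrt{2/J}$, the columns of $A$ have norm at most $\rho$. Optimal multipliers $\mu$ for the constraints $q_1=\dots=q_M=0$ give a dual solution $\lambda^*=c^{-1}\sum_i\mu_ir_i$ with

$$
\|\lambda^*\|\le\sqrt J\,\|\lambda^*\|_2=\sqrt8\,\|\mu\|_2/\rho. \tag{17}
$$

We choose the $r_i$ as the method runs. After receiving the $k$-th query, choose $r_k$ orthogonal to all queries so far and to $r_1,\dots,r_{k-1}$. Choose the remaining vectors in the same way after the last query. At most $3K\le m/2$ linear conditions are imposed each time. A vertex of the corresponding section of $[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$, so its normalization is a valid choice.

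The $k$-th query is orthogonal to $r_i$ for all $i\ge k$. By the second property, its answer depends only on $r_1,\dots,r_k$ and is the same for both instances. The method therefore returns the same $\hat x$ for both. On one of them its error is at least half the difference between the two optimal values.

*(a)* Let $Q$ be the simplex with variables $x_{i,\pm}$, $i\le2K$, and let $f(x)=\gamma\sum x_{i,\pm}\ln(4Kx_{i,\pm})$. Put $d_i=x_{i,+}-x_{i,-}$ and

$$
\theta=\min\Big\{\frac12,\frac{\rho R}{16\gamma K^{3/2}}\Big\},\qquad q_1=d_1-\frac\theta{2K},\qquad q_i=d_i-d_{i-1}\quad(i\ge2).
$$

If $\mu_i=0$ for $i\ge k$, then by symmetry the minimizer has $d_i=0$ for $i\ge k$. So both properties hold.

The multipliers $\mu_i=-\gamma s(M+1-i)$, $i\le M$, produce weights proportional to $e^{\pm s}$ for $i\le M$ and to $1$ otherwise. This point is feasible, and hence optimal, if $\tanh s=\theta$ for $M=2K$, or if $\tanh(s/2)=\theta/2$ for $M=K$. In both cases $s\le2\theta$, and (17) gives $\|\lambda^*\|\le16K^{3/2}\gamma\theta/\rho\le R$.

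For $M=2K$ the solution is $x_{i,\pm}=(1\pm\theta)/(4K)$. Its value is at least $\gamma\theta^2/2$ by Pinsker's inequality. Replacing the entries with $i>K$ by $1/(4K)$ halves this value and gives a feasible point for $M=K$. The optimal values thus differ by at least $\gamma\theta^2/4$, which proves (a).

*(b)* Put $\tau=\rho R/(12K^{3/2})$, so that $\tau\ge\gamma\ln(4K)$. Let $Q$ consist of the probability vectors in $\mathbb R^{2K+1}$ with all entries at least $1/(4K)$, and let

$$
f(x)=\gamma\sum_ix_i\ln x_i+\tau\sum_iix_i,\qquad q_i=x_i-\frac1{4K}.
$$

Taking absent multipliers to be zero, the minimizer of $f+\sum_i\mu_iq_i$ has the form

$$
x_i=\max\Big\{\frac1{4K},\ \chi e^{-(i\tau+\mu_i)/\gamma}\Big\}
$$

for some $\chi>0$. All entries are at most one. Hence $x_i=1/(4K)$ whenever the cost $i\tau+\mu_i$ exceeds that of some other coordinate by at least $\tau$. This proves the second property, and the first is clear.

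Take $\mu_i=(M+2-i)\tau$ for $i\le M$. Then $x_{M+1}=1/2$ and all other entries equal $1/(4K)$. This point is feasible and hence optimal, and (17) gives $\|\lambda^*\|\le12K^{3/2}\tau/\rho=R$. The optimal values differ by $K\tau\big(\tfrac12-\tfrac1{4K}\big)\ge K\tau/4$, which proves (b). ∎

For $\varepsilon<\gamma/32$, part (a) shows that a constant multiple of $N_1$ calls is necessary. For $\varepsilon\ge\gamma/32$, the number $N_1$ is of order $k_0$, and part (b) shows that $\min\{N_1,N_2\}$ calls are necessary up to a logarithmic factor. Together with Theorem 1, this proves (1). Some condition on $m$ is unavoidable, since cutting-plane methods need only $\tilde O(m)$ calls.

## Conclusion

Entropy minimization under linear constraints can be solved at the rate $\tilde O(LR^2/k^3)$ once $k$ exceeds $(\rho R/\gamma)^{2/3}$ by a polylogarithmic factor. The method uses the same oracle as the Fast Gradient Method and controls both the objective error and the infeasibility. The rate and the threshold are optimal for deterministic methods, up to logarithmic factors.

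These results count oracle calls. The auxiliary work does not depend on $n$, but it is much heavier than a gradient step, and we claim no running-time improvement for optimal transport. A version with cheap iterations, the exact logarithmic factors, and lower bounds for randomized methods remain open.

## References

1. Chernov, A., Dvurechensky, P., Gasnikov, A.: Fast primal-dual gradient method for strongly convex minimization problems with linear constraints. arXiv:1605.02970 (2016)
2. Fang, S.-C., Rajasekera, J., Tsao, H.-S.: Entropy Optimization and Mathematical Programming. Kluwer (1997)
3. Cuturi, M.: Sinkhorn distances: lightspeed computation of optimal transport. NIPS (2013)
4. Benamou, J.-D., Carlier, G., Cuturi, M., Nenna, L., Peyré, G.: Iterative Bregman projections for regularized transportation problems. SIAM J. Sci. Comput. 37 (2015)
5. Singh, M., Vishnoi, N.K.: Entropy, optimization and counting. STOC (2014)
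6. Nesterov, Yu.: Smooth minimization of non-smooth functions. Math. Program. 103 (2005)
7. Nesterov, Yu.: Smoothing technique and its applications in semidefinite optimization. Math. Program. 110 (2007)
8. Peyré, G.: Robust sublinear convergence rates for iterative Bregman projections. arXiv:2602.01372 (2026)
9. Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. 185 (2021)
10. Liu, Y., Zhao, H., Xu, Y., Yue, P., Fang, C.: Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218 (2023)
11. Martínez-Rubio, D., Bullins, B., Guzmán, C., Molina, M.: Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880 (2026)
12. Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., Dvinskikh, D.: The complexity of convex optimization with mismatched geometry. arXiv:2609.32910 (2026)
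13. Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y.T., Sidford, A., Tian, K.: Acceleration with a ball optimization oracle. arXiv:2003.08078 (2020)
14. Karmarkar, I., O'Carroll, L., Sidford, A.: Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347 (2026)
15. Kornowski, G., Shamir, O.: The oracle complexity of simplex-based matrix games. COLT (2025), and its extended version
16. Lan, G.: Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program. 149 (2015)
17. Martínez-Rubio, D., Guzmán, C.: Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701 (2026)
18. Bubeck, S., Klartag, B., Lee, Y.T., Li, Y., Sellke, M.: Chasing nested convex bodies nearly optimally. SODA (2020)
19. Duchi, J., Hazan, E., Singer, Y.: Adaptive subgradient methods for online learning and stochastic optimization. J. Mach. Learn. Res. 12 (2011)
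20. Nikolov, A., Tang, H., Ullman, J.: Online matrix factorization, online private query release, and online discrepancy minimization (2026)
21. Carlen, E.A., Lieb, E.H.: Remainder terms for some quantum entropy inequalities. J. Math. Phys. 55 (2014)
22. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
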